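\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\HSIC}{HSIC}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\bM}{\mathbb{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Distribution-free error bounds for fixing correlated inputs of Lipschitz models: the total HSIC index and the optimal rate}
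\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the inputs of a model are correlated, a vanishing total Sobol' index does not make it safe to fix an input. We prove that a vanishing total HSIC index does, for deterministic models and nominal values drawn from the marginal laws. For Lipschitz models on $[0,1]^p$ with output variance bounded below, the guarantee is uniform over all input laws: with Gaussian kernels of fixed bandwidth, the largest fixing error compatible with an index $\tau$ has exact order $\log\log(1/\tau)/\log(1/\tau)$. We then find the best that any method can do with $N$ independent input draws, $n$ of which have been run through a Lipschitz model on $[0,1]^p$, when $b\ge5$ inputs are retained. We require an upper confidence bound that is valid for every input law. We measure its size when the fixed inputs are inactive and the input density is $\alpha$-H\"older and bounded above and below. The optimal size has order $n^{-2/b}+N^{-\rho}$. The exponent $\rho$ is explicit. It equals $2/p$ for $p/(2p-4)\le\alpha\le1$ and falls to $1/p$ through infinitely many phase transitions as $\alpha\to0$. We also obtain the exact rate for a prescribed interior nominal value.
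\end{abstract}

\section{Introduction}

Much of global sensitivity analysis is carried out to answer one question: in a model
\begin{equation}\label{eq:model}
Y=f(X),\qquad X=(X_1,\dots,X_p),
\end{equation}
which inputs can be fixed without changing the output? For $A\subseteq\{1,\dots,p\}$, write $X=(U,V)$, where $U=X_A$ collects the inputs to be fixed and $V=X_{\sim A}$ the inputs to be retained. The \emph{fixing error} at a nominal value $u$, and its average over nominal values, are given by
\begin{equation}\label{eq:delta}
\delta_A(u)^2=\bE\|f(U,V)-f(u,V)\|^2,\qquad \delta_A^2=\bE\,\delta_A(U')^2 .
\end{equation}
Here the coordinates of $U'$ are drawn independently from the marginal laws of the $X_i$, $i\in A$.

For independent inputs, $\delta_A^2/\Var Y$ is twice the total Sobol' index of $A$ \cite{Sobol93,Sobol07}. This identity is the classical justification for fixing inputs with a small index. For dependent inputs, Hart and Gremaud \cite{Hart} show that the total Sobol' index bounds $\delta_A(u)^2/\Var Y$ from below. They note that an upper bound would be more useful, and that a tight one is difficult to obtain. The obstacle is that the reduced model is evaluated where the input law may have no mass. The same extrapolation affects permutation importance, of which $\delta_{\{i\}}^2$ is an instance \cite{Borgonovo,Hooker}. Existing confidence statements about variable importance include lower bounds that use a known conditional input law \cite{Zhang} and bounds over a class of predictors that the analyst can evaluate \cite{Fisher}.

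Larsen and Alexanderian \cite{LA} propose another tool, based on the Hilbert--Schmidt independence criterion (HSIC) \cite{Gretton}. Using the augmented, or ANOVA, kernels of \cite{DaVeiga,Durrande}, they show that the HSIC is monotone under marginalization for every input law. This gives a total HSIC index $\bT_A\in[0,1]$. Their simulations suggest that it identifies inputs that can be fixed in cases where the Sobol' index does not, but their theorems do not relate $\bT_A$ to the fixing error. There is reason for caution, because the HSIC can overlook relevant variables when the response is noisy \cite{Liu}.

Two questions remain. Does a small total HSIC index bound the fixing error, whatever the dependence among the inputs? And how much data does any method need to justify such a bound when the input law is known only through a sample? This article contributes the following answers.
\begin{itemize}
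\item For every measurable deterministic model with nonconstant output, $\bT_A=0$ implies $\delta_A=0$, and we characterize when $\bT_A=0$ (Theorem~\ref{thm:zero}). The implication has no analogue for stochastic models (Section~\ref{sec:noise}).
\item For Lipschitz models with output variance bounded below, the numerator of $\bT_A$ controls $\delta_A$ uniformly over all input laws and all $p$ (Theorem~\ref{thm:uniform}). Inputs and outputs may be function-valued, provided the inputs range over fixed compact sets with square-summable diameters. On $[0,1]^p$, the worst fixing error at $\bT_A\le\tau$ has exact order $\log\log(1/\tau)/\log(1/\tau)$ (Theorem~\ref{thm:modulus}). Both results are for Gaussian kernels of fixed bandwidth.
\item For Lipschitz models on $[0,1]^p$ with $b\ge5$ retained inputs, we determine the optimal size of an upper confidence bound for $\delta_A$ that is valid under every input law (Theorems~\ref{thm:upper} and~\ref{thm:lower}). Size is measured at inactive inputs whose joint density with the others is $\alpha$-H\"older, $0<\alpha\le1$, and bounded above and below. With $N$ independent input draws and $n\le N$ model runs among them, it has order
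\begin{equation}\label{eq:introrate}
n^{-2/b}+N^{-\rho},\qquad \rho=\min_{m=0,\dots,\lfloor1/\alpha\rfloor}\frac{(2m+2)(1+m\alpha)}{(2m+1)p+4m\alpha}.
\end{equation}
The same theorems give the exact rate for $\delta_A(u_0)$ at an interior point $u_0$.
\end{itemize}
In the setting of \eqref{eq:introrate}, and given enough input draws, certifying an error $\eps$ takes of order $\eps^{-b/2}$ runs. This is the square root of the number needed to approximate even the \emph{reduced} model to that accuracy \cite{Novak}. The cost of the unknown dependence falls entirely on the input draws.

Several of our techniques have precedents. Requiring validity on a large class and measuring size on a smaller one goes back to work such as \cite{Low}, and the role of collisions in distribution-free inference is studied in \cite{Lee}. The exponent $2/p$ is familiar from testing a \emph{known} law in Wasserstein distance, where multiscale partitions are combined with discrete tests \cite{Deng,DoBa,Paninski}. Moment matching is standard in functional and support-size estimation \cite{Lepski,RRSS,Wu} and in tolerant testing \cite{Kania}. To our knowledge, the bounds for the total HSIC index and the rates above are new.

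\section{Mathematical Preliminaries}

We recall the total HSIC index and express its numerator as the squared norm of a signed measure. Throughout, $c$ and $C$ denote positive constants that may change from line to line, and $\Var Y=\bE\|Y-\bE Y\|^2$.

\subsection{Problem setup and the total HSIC index}

Each $X_i$ and the output $Y$ take values in nontrivial real separable Hilbert spaces. Products carry the norm $|x|=(\sum_i\|x_i\|^2)^{1/2}$. We take $U'$ independent of $X$ and set $X'=(U',V)$, so that $\delta_A^2=\bE\|Y-f(X')\|^2$.

Each space carries a Gaussian kernel $\exp(-\|z-z'\|^2/2\sigma^2)$, with fixed bandwidths $\sigma_i$ and $\sigma_Y$. The canonical feature maps $\phi_i$ and $\psi$ take values in the unit spheres of the reproducing kernel Hilbert spaces (RKHSs) $\cH_i$ and $\cG$. Put $\mu_i=\bE\phi_i(X_i)$ and $\mu_Y=\bE\psi(Y)$. The augmented kernel of \cite{LA} is one plus the centered kernel, so it has the feature map
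\[
\Phi_i(x_i)=(1,\phi_i(x_i)-\mu_i)\in\bR\oplus\cH_i,\qquad \|\Phi_i(x_i)\|^2\le3 .
\]
Augmenting the output kernel does not change a covariance. Hence, for every index set $B$,
\[
\HSIC(X_B,Y)=\Big\|\bE\Big[\bigotimes_{i\in B}\Phi_i(X_i)\otimes(\psi(Y)-\mu_Y)\Big]\Big\|^2\le3^{|B|}.
\]
The total HSIC index and its numerator are
\[
\bT_A=\frac{\Delta_A}{\HSIC(X,Y)},\qquad \Delta_A=\HSIC(X,Y)-\HSIC(X_{\sim A},Y).
\]
The denominator vanishes only if $X$ and $Y$ are independent \cite{LA}. For the model \eqref{eq:model}, this means that $Y$ is almost surely constant.

\subsection{The signed measure behind the index}

Let $\Phi=\bigotimes_{i=1}^p\Phi_i$ and
\begin{equation}\label{eq:D}
D_A=(\bP_{X,Y}-\bP_X\otimes\bP_Y)-(\bP_{X',Y}-\bP_{X'}\otimes\bP_Y).
\end{equation}
This signed measure has total variation at most $4$, and its $x$-marginal is zero.

\begin{lemma}\label{lem:norm}
We have $\Delta_A=\|\int\Phi\otimes\psi\,dD_A\|^2$. Moreover, for $q\le p$, $g\in\cH_1\otimes\dots\otimes\cH_q$ and $z\in\cG$,
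\begin{equation}\label{eq:dual}
\Big|\int g(x_1,\dots,x_q)\langle z,\psi(y)\rangle\,dD_A\Big|\le2^{q/2}\|g\|\,\|z\|\sqrt{\Delta_A}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\cC=\bE[\Phi(X)\otimes(\psi(Y)-\mu_Y)]$. Let $\Pi_A$ be the orthogonal projection that acts by $(s,h)\mapsto(s,0)$ on each factor $i\in A$. Then $\|\Pi_A\cC\|^2=\HSIC(X_{\sim A},Y)$, and so $\Delta_A=\|\cC-\Pi_A\cC\|^2$. Since $\bE\Phi_i(X_i)=(1,0)$, we also have $\Pi_A\cC=\bE[\Phi(X')\otimes(\psi(Y)-\mu_Y)]$. This proves the first claim.

Define $J_i(s,h)=s\mu_i+h$ for $i\le q$ and $J_i(s,h)=s$ for $i>q$. The operator $\bigotimes_iJ_i$ has norm at most $2^{q/2}$ and maps $\Phi(x)$ to $\bigotimes_{i\le q}\phi_i(x_i)$. The reproducing property and the Cauchy--Schwarz inequality give \eqref{eq:dual}.
\end{proof}

\section{Bounding the fixing error by the total HSIC index}\label{sec:hsic}

The two brackets in \eqref{eq:D} can cancel even when $U$ affects $Y$; see Section~\ref{sec:noise}. We show that determinism prevents this. The idea is to integrate a function that vanishes on the graph of $f$ and whose $\bP_Y$-average does not depend on $x$. Only the term $\bP_{X',Y}$ then survives.

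\subsection{An identity for deterministic models}

Let $\kappa_Y=\bE\|\psi(Y)-\mu_Y\|^2$. For a $\cG$-valued function $w$ of the inputs, set
\[
h_w(x)=\bE\|\psi(Y)-w(x)\|^2=\kappa_Y+\|w(x)-\mu_Y\|^2 .
\]
We write $h$ for $h_{\psi\circ f}$ and note that $\kappa_Y\le h\le4$.

\begin{lemma}\label{lem:identity}
For bounded measurable functions $w$ and $g$, with values in $\cG$ and $\bR$ respectively,
\begin{equation}\label{eq:identity}
\begin{split}
\bE\big[g(X')\|\psi(Y)-w(X')\|^2\big]={}&\bE\big[g(X)\|\psi(Y)-w(X)\|^2\big]+2\int\langle g(x)w(x),\psi(y)\rangle\,dD_A\\
&+\bE(gh_w)(X')-\bE(gh_w)(X).
\end{split}
\end{equation}
In particular, if $Y=f(X)$ is not almost surely constant, then
\begin{equation}\label{eq:exact}
\bE\,\frac{\|\psi(Y)-\psi(f(X'))\|^2}{h(X')}=2\int\Big\langle\frac{\psi(f(x))}{h(x)},\psi(y)\Big\rangle\,dD_A .
\end{equation}
\end{lemma}

\begin{proof}
Consider $g(x)\|\psi(y)-w(x)\|^2=g(x)(1+\|w(x)\|^2)-2\langle g(x)w(x),\psi(y)\rangle$. The first term on the right depends only on $x$, so its $D_A$-integral is zero. Integrating the left side against the four terms of \eqref{eq:D} gives \eqref{eq:identity}. For \eqref{eq:exact}, take $w=\psi\circ f$ and $g=1/h$.
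\end{proof}

\begin{theorem}\label{thm:zero}
Let $f$ be measurable and let $Y=f(X)$ not be almost surely constant. Then $\bT_A=0$ if and only if the variables $X_i$, $i\in A$, and the pair $(V,Y)$ are mutually independent. In that case $\delta_A=0$.
\end{theorem}

\begin{proof}
The independence condition says that $(X',Y)$ and $(X,Y)$ have the same law. It gives $D_A=0$, and hence $\bT_A=0$.

Conversely, let $\Delta_A=0$. By \eqref{eq:dual} with $q=p$, the embedding of $D_A$ under the product of the Gaussian kernels is zero. After rescaling the norms, this product is a Gaussian kernel on a separable Hilbert space. Such a kernel embeds finite signed measures injectively \cite[Theorem~3.1]{Ziegel}, so $D_A=0$. Since $\psi$ is injective, \eqref{eq:exact} gives $Y=f(X')$ almost surely, that is, $\delta_A=0$. Now apply \eqref{eq:identity} with $w=\psi\circ f$ and $g=\1_E/h$, where $E$ is a Borel set. It reduces to $\bP(X'\in E)=\bP(X\in E)$. Thus $(X',Y)=(X',f(X'))$ has the law of $(X,f(X))$.
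\end{proof}

\subsection{A bound that is uniform over input laws}

The constant in \eqref{eq:dual} involves $q$ and not $p$. This feature of augmented kernels makes the next result independent of the number of inputs.

\begin{theorem}\label{thm:uniform}
Let $\cK_1,\cK_2,\dots$ be compact subsets of separable Hilbert spaces with $\sum_i(\diam\cK_i)^2<\infty$. Fix the bandwidths and $\kappa>0$. There is a nondecreasing function $\omega$, with $\omega(t)\to0$ as $t\to0$, such that
\[
\delta_A\le\omega(\Delta_A)
\]
for every $p$, every $A$, every law on $\cK_1\times\dots\times\cK_p$, and every $1$-Lipschitz $f$ on this set with $\Var Y\ge\kappa$.
\end{theorem}

\begin{proof}
The diameter of the range of $f$ is bounded independently of $p$ and $f$. On this range, therefore,
\begin{equation}\label{eq:bilip}
c\|y-y'\|\le\|\psi(y)-\psi(y')\|\le\|y-y'\|/\sigma_Y .
\end{equation}
It follows that $\kappa_Y\ge c\kappa$. Hence $G=(\psi\circ f)/h$ is bounded by $C$ and is $C$-Lipschitz. By \eqref{eq:exact} and \eqref{eq:bilip}, $\delta_A^2\le C\int\langle G,\psi\rangle\,dD_A$.

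Fix $\eta>0$. Choose $q_\eta$ with $\sum_{i>q_\eta}(\diam\cK_i)^2\le\eta^2$, and put $q=\min\{p,q_\eta\}$. Take a finite continuous partition of unity $(\chi_k)$ on $\cK_1\times\dots\times\cK_q$ whose supports have diameter at most $\eta$. The exponentials of continuous linear functionals span a unital algebra that separates points. By the Stone--Weierstrass theorem, there are thus $g_k\in\cH_1\otimes\dots\otimes\cH_q$ with $\sum_k\sup|g_k-\chi_k|\le\eta$ on this compact set. These functions depend only on $\eta$ and $q$.

Choose points $x^k$ of the input domain whose first $q$ coordinates lie in the support of $\chi_k$. Then $\|G-\sum_kg_kG(x^k)\|\le C\eta$ everywhere. Since $q$ takes finitely many values, \eqref{eq:dual} gives $\delta_A^2\le C\eta+C_\eta\sqrt{\Delta_A}$. Set $\omega(t)^2=\inf_\eta(C\eta+C_\eta\sqrt t)$.
\end{proof}

Let $\widehat\Delta_A$ be the value of $\Delta_A$ under the empirical law of $n$ independent runs. This is the estimator used in \cite{LA}, with kernels centered empirically.

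\begin{corollary}\label{cor:sample}
In the setting of Theorem~\ref{thm:uniform}, there is a constant $C_p$ such that, with probability at least $0.9$, the bound $\delta_A\le\omega(2\widehat\Delta_A+C_p/n)$ holds for all $A$ simultaneously.
\end{corollary}

\begin{proof}
Let $\widehat\cC$ be the empirical version of $\cC$. All features are bounded, so replacing each empirical mean embedding in $\widehat\cC$ by its population value changes $\widehat\cC$ by $O(n^{-1/2})$ in expected norm. The result is an average of independent bounded vectors with mean $\cC$. Hence $\bE\|\widehat\cC-\cC\|\le C_pn^{-1/2}$. For every $A$ we have $\Delta_A^{1/2}\le\widehat\Delta_A^{1/2}+\|\widehat\cC-\cC\|$, because $I-\Pi_A$ is an orthogonal projection. Markov's inequality completes the proof.
\end{proof}

The set $A$ may therefore be chosen after looking at the estimated indices.

\paragraph{Remark}
The function $u\mapsto\delta_A(u)$ is $1$-Lipschitz. Thus a prescribed nominal value $u_0$ satisfies $\delta_A(u_0)\le s+\delta_A\,\bP(|U'-u_0|\le s)^{-1/2}$ for every $s>0$. Some mass near $u_0$ is necessary, since $f$ could otherwise be changed there without changing the law of $(X,Y)$.

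\subsection{The sharp modulus}

We can now state how small the index must be to guarantee a given accuracy.

\begin{theorem}\label{thm:modulus}
Fix $p\ge2$, a nonempty proper subset $A$, the bandwidths, and $0<\kappa\le1/48$. Let $\Omega(\tau)$ be the supremum of $\delta_A$ over all laws on $[0,1]^p$ and all $1$-Lipschitz $f$ with $\Var Y\ge\kappa$ and $\bT_A\le\tau$. Then
\[
\Omega(\tau)\asymp\frac{\log\log(1/\tau)}{\log(1/\tau)}\qquad\text{as }\tau\to0 .
\]
The lower bound holds already for additive models with independent inputs.
\end{theorem}

\begin{proof}
\emph{Upper bound.} By Jackson's theorem \cite{DeVore}, an $L$-Lipschitz function on $[0,1]^p$ is uniformly within $CL/m$ of a polynomial of degree at most $m$ in each variable. The usual proof, by convolution after a cosine substitution, applies to Hilbert-valued functions. Let $w$ and $g_0$ be such approximations of $\psi\circ f$ and $1/h$. Then $|1-g_0h_w|\le C/m$. One Newton step improves this:
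\[
g=g_0(2-g_0h_w)\qquad\text{satisfies}\qquad 1-gh_w=(1-g_0h_w)^2\le Cm^{-2}.
\]
For large $m$ we have $1/8\le g\le C$. Also $\|\psi(Y)-w(X)\|\le C/m$ and $\|\psi(f(X'))-w(X')\|\le C/m$. Hence \eqref{eq:identity} and \eqref{eq:bilip} yield
\[
\delta_A^2\le Cm^{-2}+C\Big|\int\langle gw,\psi\rangle\,dD_A\Big| .
\]

The polynomial $gw$ has degree at most $5m$ in each variable. Put $\ell(x)=\sum_ix_i^2/2\sigma_i^2$ and $E_m=\sum_{k\le m}\ell^k/k!$. On the cube, $|E_me^{-\ell}-1|\le Cm^{-2}$. We may therefore replace $gw$ by $gwE_me^{-\ell}$ at a cost of $Cm^{-2}$. The polynomial $gwE_m$ is bounded on the cube and has degree at most $7m$ in each variable. Expanding it in Chebyshev polynomials shows that the norms of its monomial coefficients sum to at most $C^m$. The function $x^\beta e^{-\ell(x)}$ has norm $\prod_i\sigma_i^{\beta_i}\sqrt{\beta_i!}$ in the Gaussian RKHS \cite{Steinwart}. By \eqref{eq:dual} and $\Delta_A\le3^p\tau$,
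\[
\delta_A^2\le Cm^{-2}+e^{Cm\log m}\sqrt\tau .
\]
Take $m=\lfloor c\log(1/\tau)/\log\log(1/\tau)\rfloor$, with $c$ so small that the last term is at most $\tau^{1/4}$.

\emph{Lower bound.} Assume $1\in A$ and $2\notin A$. Take independent inputs, with $mX_1$ binomial with parameters $(m,1/2)$ and the others uniform. Let
\[
f(x)=\frac{x_2}{2}+\frac{\cos(\pi mx_1)}{8m}.
\]
The sign $s=\cos(\pi mX_1)$ has mean zero. The model is $1$-Lipschitz, $\Var Y\ge1/48$, and $\delta_A^2=1/(32m^2)$. Write $\psi(Y)=z_0(X_2)+sz_1(X_2)$, where $\|z_1\|\le1$. By independence,
\[
\Delta_A=\big\|\bE[s\phi_1(X_1)]\big\|^2\,\big\|\bE[\Phi_2(X_2)\otimes z_1(X_2)]\big\|^2\le3\big\|\bE[s\phi_1(X_1)]\big\|^2 .
\]
Up to sign, $\bE[s\phi_1(X_1)]$ is $2^{-m}$ times the $m$th difference of $\phi_1$ with step $1/m$. Since $\|\phi_1^{(m)}\|^2=(2m-1)!!\,\sigma_1^{-2m}$, we obtain $\Delta_A\le3(2m\sigma_1^2)^{-m}$. The denominator of $\bT_A$ is at least $\HSIC(X_2,Y)$, which tends to $\HSIC(X_2,X_2/2)>0$ as $m\to\infty$. Thus $\bT_A\le\tau$ for some $m\le C\log(1/\tau)/\log\log(1/\tau)$.
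\end{proof}

Arbitrary dependence thus costs only a constant factor in the modulus. The modulus is nevertheless logarithmic, which leads us to ask what other statistics can achieve.

\section{Optimal certificates for the fixing error}\label{sec:optimal}

In this section we construct an upper confidence bound for the fixing error and prove that its size cannot be improved by more than a constant factor.

\subsection{Defining the problem}

The inputs lie in $[0,1]^p$, with $a=|A|\ge1$ and $b=p-a\ge5$. A pair $(P,f)$ is \emph{admissible} if $P$ is any Borel probability measure on the cube and $f$ is $1$-Lipschitz. We observe $N$ independent draws from $P$ and the outputs of the first $n\le N$ of them. We treat two cases together. In the \emph{averaged} case, $\delta=\delta_A$. In the \emph{prescribed} case, $\delta=\delta_A(u_0)$ for a given $u_0\in(0,1)^a$, and we put $U'=u_0$.

\begin{definition}
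A \emph{certificate} is a possibly randomized statistic $\widehat\delta$ such that $\bP(\delta\le\widehat\delta)\ge0.9$ for every admissible pair.
\end{definition}

Fix $0<\alpha\le1$ and $K>1$. Let $\cP$ be the class of laws with a density $g$ satisfying $1/K\le g\le K$ and $|g(x)-g(x')|\le K|x-x'|^\alpha$. For suitable $K$ it contains any given nondegenerate Gaussian law truncated to the cube. A certificate may be tuned to $\cP$, but it must remain valid outside $\cP$. Set
\[
(d,\gamma)=\begin{cases}(p,\ 2/b)&\text{in the averaged case},\\(b,\ \min\{2/p,1/a\})&\text{in the prescribed case}.\end{cases}
\]
With $\bar m=\lfloor1/\alpha\rfloor$, the optimal size will be
\begin{equation}\label{eq:rate}
r=n^{-\gamma}+N^{-\rho},\qquad \rho=\min_{0\le m\le\bar m}\rho_m,\qquad \rho_m=\frac{(2m+2)(1+m\alpha)}{(2m+2)p-d+4m\alpha}.
\end{equation}
Constants in this section depend only on $p$, $\alpha$, $K$ and $u_0$. Unless stated otherwise, $n$ is larger than such a constant.

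We use the following notation. A \emph{$t$-cell} is a member of the dyadic partition of a unit cube into cubes of side $t$. For a cell $Q\subseteq[0,1]^p$, put $\theta_Q=P(Q)/\vol(Q)$. Let $\nu$ be the uniform law on $[0,1]^a$ in the averaged case and the unit mass at $u_0$ in the prescribed case. Define
\[
\Lambda=\nu(du)\,dv,\qquad \bar\Lambda=\tfrac12(\vol+\Lambda),\qquad \bM=du\,\nu(du')\,dv,\qquad F(u,u',v)=\|f(u,v)-f(u',v)\| .
\]
Every $t$-cell has $\Lambda(Q)\in\{0,t^d\}$, and so $\bar\Lambda(Q)\le t^d$. For a $t$-cell $S\subseteq[0,1]^b$, let $\bar S=[0,1]^a\times S$ be the \emph{slab} over $S$. Let $S^*$ be the union of the $t$-cells in $\bar S$ with $\Lambda(Q)>0$.

\subsection{Computing the certificate}

A fixing error can be visible in the outputs, or it can hide in a hole of the input law. Holes of side $t$ that fill a $\Lambda$-fraction $\eta$ of the cube can hide a squared error of order $t^2\eta$. We use one statistic for each possibility. Holes will be detected through collisions of $j$ inputs, where $j$ depends on the scale as follows.

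For $0\le m\le\bar m$, let $t_m=N^{-(2m+2)/((2m+2)p-d+4m\alpha)}$. Then
\begin{equation}\label{eq:tm}
t_m^d\,(Nt_m^p)^{-(2m+2)}=t_m^{4m\alpha},\qquad t_m^{1+m\alpha}=N^{-\rho_m}.
\end{equation}
The quantity $\log N/\log(1/t_m)=p+2\alpha-(d+4\alpha)/(2m+2)$ increases with $m$, and it is less than $p$ because $4m\alpha<d$. Hence $t_0<\dots<t_{\bar m}<N^{-1/p}$. Choose a dyadic $t_*$ with $Nt_*^p\asymp\log^2N$, and let $\cT$ be the set of dyadic scales in $(t_0,t_*]$. For $t\in\cT$, let $m$ be the largest index with $t_m<t$, and put
\[
j=j(t)=2m+2,\qquad \lambda_t=\min\{Nt^p/2,1\},\qquad s_t=(t^d\lambda_t^{-j})^{1/2},\qquad e_t=N^{2\rho}t^2(t^{\alpha j}+s_t).
\]

\begin{lemma}\label{lem:scales}
We have $s_t\le C$, and $\sum_{t\in\cT}e_t^\beta\le C_\beta$ for every $\beta>0$.
\end{lemma}

\begin{proof}
If $\lambda_t<1$, then \eqref{eq:tm} gives $s_t=2^{m+1}t_m^{2m\alpha}(t_m/t)^{(m+1)p-d/2}$. The last exponent is at least $3$. Thus $s_t\le C$ and $N^{2\rho}t^2s_t\le Ct_m/t$. If $\lambda_t=1$, then $s_t=t^{d/2}\le1$ and $t^2s_t\le t^{9/2}$.

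If $m<\bar m$, then $t\le t_{m+1}$, and \eqref{eq:tm} gives $N^{2\rho}t^{2+\alpha j}\le(t/t_{m+1})^2$. If $m=\bar m$, then $2+\alpha j>4$.

Finally, $\rho\le\rho_0\le2/p$ and $t\le t_*$, so $N^{2\rho}t^{4+c}\le Ct^{c/2}$ for each fixed $c>0$. On each of the $\bar m+1$ ranges of $t$, the sequence $e_t$ is therefore dominated by finitely many bounded geometric sequences.
\end{proof}

Set $\eta_t=c_0e_t^{1/(2\bar m+4)}$. By Lemma~\ref{lem:scales} and $j\le2\bar m+2$, a small constant $c_0$ ensures that
\begin{equation}\label{eq:eta}
\sum_{t\in\cT}\eta_t\le\min\Big\{\frac1{8K},\frac1{100}\Big\},\qquad \sum_{t\in\cT}e_t\,\eta_t^{-j-1}\le C .
\end{equation}

\paragraph{The input statistic}
For $t\in\cT$, take a subsample of the inputs whose size is Poisson with mean $\lambda_tt^{-p}\le N/2$. Let $N_Q$ count its points in $Q$. Define
\[
Z_t=\lambda_t^{-j}\sum_{Q}\bar\Lambda(Q)\sum_{\{Q',Q''\}}(-1)^{N_{Q'}}\,\1\{N_{Q'}+N_{Q''}=j\}.
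\]
Here $Q$ runs over the $t$-cells and $\{Q',Q''\}$ over pairs of distinct children of $Q$. The sign is well defined because $j$ is even. Let $B_t$ be the same sum without the signs.

\paragraph{The output statistic}
Let $\eps$ be dyadic with $r\le\eps<2r$. From each half of the runs, take a subsample whose size is Poisson with mean $n/4$. For dyadic $t\in[\eps,1]$ and each $t$-cell $S\subseteq[0,1]^b$, pair the $k$th run of the first subsample in $\bar S$ with the $k$th run of the second subsample in $S^*$, for as long as both exist. Let $W_t$ be the total number of pairs whose outputs differ by more than $3\sqrt p\,t$. Put
\[
n_t=t^{p-d}\min\{n,n^2t^b\},\qquad \zeta_t=c_1(\eps/t)^{1/4},
\]
with $c_1$ so small that $\sum_t\zeta_t\le1/100$. We have $1/n\le\eps^{1/\gamma}$, $1/\gamma\ge\max\{5/2,p-d\}$, and $2/\gamma\ge p-d+b$. These give $1/n_t\le(\eps/t)^{5/2}$, and hence
\begin{equation}\label{eq:zeta}
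\sum_{\eps\le t\le1}\frac{t^2}{n_t\zeta_t}\le C\eps^2 .
\end{equation}

\paragraph{The certificate}
Return the trivial bound $\widehat\delta=\sqrt p$ if some subsample size exceeds the available data, or if some $t_*$-cell has empirical density outside $[1/(2K),2K]$. Otherwise, for a large constant $C_1$, return
\begin{equation}\label{eq:certificate}
\widehat\delta^{\,2}=C_1\Big[\eps^2+\sum_{t\in\cT}t^2\eta_t^{-j-1}\big(|Z_t|+s_t\sqrt{B_t}+s_t^2\big)+\sum_{\eps\le t\le1}\frac{t^2}{n_t}\Big(W_t+\frac1{\zeta_t}\Big)\Big].
\end{equation}
In the analysis we draw the subsamples from infinite sequences of independent observations, so that counts in disjoint sets are independent Poisson variables. This changes the statistics only when the trivial bound is returned.

\subsection{Validity and size}

We first compute moments under an arbitrary input law. For a $t$-cell $S$, let $\pi_S$ be the $P\otimes P$-measure of the pairs $(x,x')\in\bar S\times S^*$ with $\|f(x)-f(x')\|>3\sqrt p\,t$.

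\begin{lemma}\label{lem:moments}
For every admissible pair,
\begin{align}
\bE Z_t&=\frac{2^{-pj}}{j!}\sum_Q\bar\Lambda(Q)\sum_{\{Q',Q''\}}(\theta_{Q'}-\theta_{Q''})^j\exp\big(-2^{-p}\lambda_t(\theta_{Q'}+\theta_{Q''})\big),\label{eq:EZ}\\
\bE W_t&\asymp\sum_S\pi_S\min\{n/P(\bar S),\,n^2\}.\label{eq:EW}
\end{align}
Moreover, $\Var Z_t$ and $\Var B_t$ are at most $4^ps_t^2\,\bE B_t$, and $\Var W_t\le3\,\bE W_t$.
\end{lemma}

\begin{proof}
Let $I$ and $I'$ be independent Poisson variables with means $\mu$ and $\mu'$. The binomial theorem gives $\bE[(-1)^I\1\{I+I'=j\}]=e^{-\mu-\mu'}(\mu'-\mu)^j/j!$. Since $\bE N_{Q'}=2^{-p}\lambda_t\theta_{Q'}$, this proves \eqref{eq:EZ}. The contributions of different cells $Q$ are independent, each inner sum has at most $4^p$ terms, and $\lambda_t^{-j}\bar\Lambda(Q)\le s_t^2$. The first two variance bounds follow.

Now let $L=\min\{I,I'\}$, with $\mu\ge\mu'$. Then $\bE L\asymp\mu'\min\{1,\mu\}$. The upper bound follows from $L\le\min\{I',II'\}$. The lower bound follows from $\bE L\ge\bP(I\ge1)\bP(I'\ge1)$ when $\mu'$ is bounded, and from Chebyshev's inequality when $\mu'$ is large. The Poisson Poincar\'e inequality \cite{Last} bounds the variance of a function of independent Poisson variables by the sum of their means times the mean squared unit increments. It gives
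\[
\Var L\le\mu\bP(I<I')+\mu'\bP(I'<I)=\bE[I\1\{I\le I'\}]+\bE[I'\1\{I'\le I\}]\le2\,\bE L .
\]
The number of pairs formed over $S$ is such an $L$, with $\mu=nP(\bar S)/4$ and $\mu'=nP(S^*)/4$. Given $L$, the number counted in $W_t$ is binomial with success probability $\pi_S/(P(\bar S)P(S^*))$. Different slabs are independent. This proves \eqref{eq:EW} and the last variance bound.
\end{proof}

Every term of \eqref{eq:EZ} is nonnegative, whatever $P$ is. This allows the two means to control the fixing error without any smoothness of $P$.

\begin{lemma}\label{lem:geometry}
Let $(P,f)$ be admissible, and suppose that
\begin{equation}\label{eq:coarse}
1/(4K)\le\theta_Q\le4K\qquad\text{for every $t_*$-cell }Q .
\end{equation}
Then
\[
\delta^2\le C\Big[\eps^2+\sum_{t\in\cT}t^2\eta_t^{-j}\,\bE Z_t+\sum_{\eps\le t\le1}\frac{t^2}{n_t}\,\bE W_t\Big].
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a stopping rule.} Start from the $t_*$-cells. Split a cell of side $t\in\cT$ if all pairs of its children satisfy $|\theta_{Q'}-\theta_{Q''}|\le\eta_t$. Otherwise call it \emph{stopped}. Cells of side at most $t_0$ are not split. The resulting leaves partition the cube, and each leaf is stopped or has side at most $t_0\le N^{-\rho}\le\eps$.

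The value $\theta_Q$ is the average of the values at the children of $Q$. By \eqref{eq:eta} and \eqref{eq:coarse}, every leaf therefore has $1/(8K)\le\theta_Q\le8K$. Let $\ell_t$ be the $\bar\Lambda$-measure of the stopped cells of side $t$. For such a cell, the exponential factors in \eqref{eq:EZ} are at least $e^{-8K}$, and one difference exceeds $\eta_t$. Hence
\begin{equation}\label{eq:leaves}
\ell_t\le C\eta_t^{-j}\,\bE Z_t .
\end{equation}

\emph{Step 2: passing to the reference measure.} Let $\widetilde X=(\widetilde U,\widetilde V)$ be uniform on the leaf that contains $X$. It has density at most $8K$, and $\bE|X-\widetilde X|^2\le C(\eps^2+\sum_tt^2\ell_t)$. In the averaged case, take the pairs $(U_i',\widetilde U_i')$ to be independent copies of the pairs $(X_i,\widetilde X_i)$, $i\in A$, independent of $(X,\widetilde X)$. In the prescribed case, take $\widetilde U'=u_0$. The law of $(\widetilde U,\widetilde U',\widetilde V)$ is at most $(8K)^{a+1}\bM$. Since $F$ is $2$-Lipschitz and $F\le\sqrt p$,
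\begin{equation}\label{eq:layer}
\begin{split}
\delta^2=\bE F(U,U',V)^2&\le C\Big[\eps^2+\sum_{t\in\cT}t^2\ell_t+\int F^2\,d\bM\Big]\\
&\le C\Big[\eps^2+\sum_{t\in\cT}t^2\ell_t+\sum_{\eps\le t\le1}t^2\,\bM\{F>5\sqrt p\,t\}\Big].
\end{split}
\end{equation}

\emph{Step 3: one scale.} Fix a dyadic $t\ge\eps$. Let $G_t$ be the union of the leaves of side greater than $t$, and put $g_t=\bar\Lambda(G_t)=\sum_{s>t}\ell_s$. Then $P(G_t)\le16Kg_t$. A $t$-cell not contained in $G_t$ is a union of leaves, so it has $1/(8K)\le\theta_Q\le8K$.

Call $S$ \emph{heavy} if $P(\bar S)>(8K+1)t^b$. A heavy cell has $P(\bar S\cap G_t)>t^b$, so the heavy cells have total volume at most $16Kg_t$. Discard the triples $(u,u',v)$ for which $v$ lies in a heavy cell, or $(u,v)\in G_t$, or $(u',v)\in G_t$. They have $\bM$-measure at most $Cg_t$.

Up to a null set, what remains is a union of products $R\times R'\times S$ of $t$-cells with $\nu(R')>0$. Each product has $\bM$-measure $t^{a+d}$. Suppose that one of them meets $\{F>5\sqrt p\,t\}$. Then $\|f(x)-f(x')\|>3\sqrt p\,t$ for all $x\in R\times S$ and $x'\in R'\times S$. This product contributes at least $(t^p/8K)^2$ to $\pi_S$. Since $S$ is not heavy, its contribution to \eqref{eq:EW} is at least
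\[
c\,t^{2p}\min\{nt^{-b},n^2\}=c\,t^{a+d}n_t .
\]
Consequently $\bM\{F>5\sqrt p\,t\}\le C(g_t+\bE W_t/n_t)$. Insert this into \eqref{eq:layer}, and use $\sum_tt^2g_t\le\sum_ss^2\ell_s$ and \eqref{eq:leaves}.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $a\ge1$, $b\ge5$, $0<\alpha\le1$, $K>1$ and $1\le n\le N$, and let $r$ be given by \eqref{eq:rate}. In both the averaged and the prescribed case, there is a certificate such that
\[
\bE\,\widehat\delta^{\,2}\le C(\delta^2+r^2)\qquad\text{for all }P\in\cP\text{ and all $1$-Lipschitz }f .
\]
\end{theorem}

\begin{proof}
For bounded $n$, take $\widehat\delta=\sqrt p$. For large $n$, take the statistic constructed above.

\emph{Validity.} The trivial bound is always correct. If \eqref{eq:coarse} fails for some cell, Chebyshev's inequality for the count in that cell shows that the trivial bound is returned with probability at least $1-C/\log^2N\ge0.9$.

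Now assume \eqref{eq:coarse}. Suppose that $B\ge0$ and that $\Var B$ and $\Var Z$ are at most $\sigma^2\bE B$. For $0<\eta\le1$, Chebyshev's inequality shows that, with probability at least $1-2\eta$, both variables are within $\sigma\sqrt{\bE B/\eta}$ of their means. On this event,
\[
\bE B\le2B+\sigma^2/\eta,\qquad \bE Z\le Z+(\sigma\sqrt{2B}+\sigma^2)/\eta .
\]
By Lemma~\ref{lem:moments}, this applies to $(Z_t,B_t)$ with $\eta=\eta_t$, and to $Z=B=W_t$ with $\eta=\zeta_t$. All these bounds hold together with probability at least $0.96$. Lemma~\ref{lem:geometry} then gives $\delta\le\widehat\delta$, provided $C_1$ is large enough.

\emph{Size.} Let $P\in\cP$. By Chernoff's bound, the trivial bound is returned with probability at most $Ce^{-cn}+CNe^{-c\log^2N}\le Cr^2$.

By \eqref{eq:EZ} and H\"older continuity, $0\le\bE Z_t\le Ct^{\alpha j}$. Since the density is bounded, $\bE B_t\le C$. Hence $\bE|Z_t|\le C(t^{\alpha j}+s_t)$. By Lemma~\ref{lem:scales} and \eqref{eq:eta}, the first sum in \eqref{eq:certificate} has mean at most $CN^{-2\rho}$.

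Suppose that $x\in R\times S$ and $x'\in R'\times S$ form a pair counted by $\pi_S$. Then $F>t$ on all of $R\times R'\times S$. Since $P\le K\vol$ and $P(\bar S)\ge t^b/K$, formula \eqref{eq:EW} gives $\bE W_t\le Cn_t\bM\{F>t\}$. Finally,
\[
\sum_tt^2\,\bM\{F>t\}\le\frac43\int F^2\,d\bM\le\frac43K^{a+1}\delta^2 .
\]
Together with \eqref{eq:zeta}, this bounds the mean of the second sum by $C(\delta^2+r^2)$.
\end{proof}

\subsection{Optimality}

The lower bound hides rare holes in the input law among small smooth fluctuations. It uses the following moment-matching construction.

\begin{lemma}\label{lem:match}
Let $0\le m\le\bar m$ and $0<z\le1/2$. There are laws $\nu_0$ on $[-z,z]$ and $\nu_1$ on $[-1,1]$ such that $\nu_1(\{-1\})\ge cz^{2m}$, their moments agree up to order $2m+1$, and all their moments differ by at most $Cz^{2m}$.
\end{lemma}

\begin{proof}
Let $L_k$ be the Lagrange basis polynomials for the nodes $x_k=kz/(m+1)$, $|k|\le m$. Put $l_k=(L_k(1)+L_k(-1))/2$, so that $l_k=l_{-k}$ and $|l_k|\le Cz^{-2m}$. Define a signed measure $\sigma$ by
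\[
\int g\,d\sigma=\frac{g(1)+g(-1)}2-\sum_kl_kg(x_k).
\]
It annihilates polynomials of degree at most $2m$ and all odd powers. Its remaining moments are bounded by $C$. Take $\nu_0$ uniform on the nodes, and $\nu_1=\nu_0+c'z^{2m}\sigma$ with $c'>0$ small enough that $\nu_1\ge0$.
\end{proof}

\begin{theorem}\label{thm:lower}
In the setting of Theorem~\ref{thm:upper}, let $n$ be sufficiently large. For every certificate, there are $P\in\cP$ and a $1$-Lipschitz $f$ that does not depend on $u$, so that $\delta=0$, for which $\bP(\widehat\delta\ge cr)\ge1/2$.
\end{theorem}

\begin{proof}
For each term $r'$ of $r$, we construct two priors on admissible pairs with scalar outputs. Under the null prior, $P\in\cP$ and $f$ does not depend on $u$. Under the alternative prior, $\delta\ge cr'$ with probability at least $0.9$. The two laws of the data will be within $1/4$ in total variation. A certificate then satisfies $\widehat\delta\ge cr'$ with probability at least $0.8$ under the alternative prior, and hence at least $0.55$ under the null prior. The theorem follows by taking the larger term.

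\emph{The term $N^{-\rho}$.} Choose $m$ with $\rho_m=\rho$. Let $1/t$ be an integer with $c_2t_m/2\le t\le c_2t_m$, where $c_2$ is small. Consider $t^{-d}$ cubes $Q$ of side $t$ with disjoint interiors. In the averaged case they form the regular grid. In the prescribed case they are the cubes $(u_0+[-t/4,3t/4]^a)\times S$, with $S$ in the regular grid on $[0,1]^b$.

Fix a Lipschitz function $\varphi_0:[0,1]\to[-1,1]$ with $\varphi_0(0)=0$, $\varphi_0(1-s)=-\varphi_0(s)$, and $\varphi_0=1$ on $[1/8,3/8]$. Let $\varphi_Q$ be $\prod_i\varphi_0(x_i)$, translated and dilated to $Q$ and extended by zero. Consider the densities
\[
1+\sum_Q\xi_Q\varphi_Q .
\]
Each gives mass $t^p$ to every $Q$, and all its marginals on fewer than $p$ coordinates are uniform. In particular, $(U',V)$ has law $\Lambda$.

Apply Lemma~\ref{lem:match} with $z=c_3t^\alpha$. Under the null prior, the $\xi_Q$ are independent with law $\nu_0$, and $f=0$. The increments of the density are at most $z\min\{2,C|x-x'|/t\}$, so $P\in\cP$ if $c_3$ is small.

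Under the alternative prior, the $\xi_Q$ are independent with law $\nu_1$. When $\xi_Q=-1$, the density vanishes on an open subcube of $Q$ of side $t/4$, which we call a hole. In the prescribed case its $u$-projection is centered at $u_0$. Let $f(x)$ be the distance from $x$ to the complement of the holes. Then $f(X)=0$ almost surely, and
\[
\delta^2=\int f^2\,d\Lambda\ge c\,t^{d+2}\,\#\{Q:\xi_Q=-1\}.
\]
The number of holes is binomial with mean at least $ct^{-d+2m\alpha}$, which tends to infinity. With probability at least $0.9$, therefore, $\delta^2\ge ct^{2+2m\alpha}\ge cN^{-2\rho}$.

All observed outputs are zero under both priors. The allocation of the $N$ inputs to the cubes also has the same law under both. Given this allocation, the positions in different cubes are independent, and any points outside the cubes are uniform there. In a cube with $k$ points, their joint density relative to the uniform law is
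\[
g_i(x^1,\dots,x^k)=\int\prod_{l=1}^k\big(1+\xi\varphi_Q(x^l)\big)\,\nu_i(d\xi),\qquad i=0,1.
\]
We have $g_0\ge2^{-k}$. Expanding the product gives $|g_1-g_0|\le Cz^{2m}2^k\1\{k\ge2m+2\}$. The Kullback--Leibler divergence of $g_1$ from $g_0$ is at most their $\chi^2$ divergence, and so at most $Cz^{4m}8^k\1\{k\ge2m+2\}$. A cube contains $k$ points with probability at most $(Nt^p)^k/k!$, and $Nt^p\le1$. By \eqref{eq:tm}, the total divergence is at most
\[
Ct^{-d}\,t^{4m\alpha}(Nt^p)^{2m+2}=C(t/t_m)^{(2m+2)p-d+4m\alpha}.
\]
For small $c_2$, Pinsker's inequality gives total variation at most $1/4$.

\emph{The term $n^{-\gamma}$.} Let $P$ be uniform under both priors. Divide $[0,1]^b$ into a regular grid of side $t$, and attach independent uniform phases $\vartheta_S\in[0,2\pi)$ to its cubes. For $v\in S$, put
\[
f_0(u,v)=\tfrac14\dist(v,\partial S)\cos\vartheta_S,\qquad f_1(u,v)=\tfrac14\dist(v,\partial S)\cos(\vartheta_S+H(u)).
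\]
Here $H(u)=u_1$ in the averaged case, and $H(u)=\pi(1-|u-u_0|/t)_+$ in the prescribed case. Both models are $1$-Lipschitz, and $f_0$ does not depend on $u$.

For $f_1$, the ratio $\delta^2/t^2$ is an average of $t^{-b}$ independent, identically distributed bounded variables. Their mean is a fixed positive multiple of $\bE[1-\cos(H(U)-H(U'))]\ge c$. Hence $\delta\ge ct$ with probability at least $0.9$ when $t$ is small. Given the inputs, the outputs of $f_0$ and $f_1$ have the same law unless some slab contains two runs with different values of $H$. That event has probability at most $Cn^2t^{b+p-d}$. We may thus take $t$ to be a small multiple of $n^{-2/(b+p-d)}$. This gives $n^{-2/b}$ in the averaged case and $n^{-2/p}$ in the prescribed case.

It remains to obtain $n^{-1/a}$ in the prescribed case. Keep $P$ uniform and compare $f_0=0$ with $f_1=(t-|u-u_0|)_+$. For small $t$, the second model has $\delta\ge t/2$. The data coincide except with probability at most $n(2t)^a$, so we may take $t$ to be a small multiple of $n^{-1/a}$.
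\end{proof}

\paragraph{Remark}
For $m\ge1$, a direct calculation shows that $\rho_m<\rho_0$ exactly when $\alpha<d/((m+1)(2p-d)-4)$. Thus $\rho=2/(2p-d)$ if and only if $\alpha\ge d/(4p-2d-4)$. As $\alpha\to0$, each $\rho_m$ decreases to $(2m+2)/((2m+2)p-d)$. These limits exceed $1/p$ and tend to $1/p$ as $m\to\infty$. It follows that $\rho\to1/p$ and that the minimizing $m$ tends to infinity, so the formula for the exponent changes infinitely often.

\section{Examples}

Three explicit examples show the role of the assumptions and the size of the rates.

\subsection{Duplicated inputs}

The following model is of a kind familiar from the study of permutation importance \cite{Ewald}. Let $X_1=X_2$ and $X_3$ be two independent uniform variables on $[0,1]$, and let $f(x)=(x_1-x_2+x_3)/\sqrt3$. Then $Y=X_3/\sqrt3$. The total Sobol' index, the Shapley effect, and the first-order HSIC index of $X_1$ are all zero. Yet $\delta_{\{1\}}^2=1/18$. None of these indices satisfies a bound like that of Theorem~\ref{thm:uniform}, whereas $\bT_{\{1\}}>0$ by Theorem~\ref{thm:zero}.

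Theorem~\ref{thm:zero} also shows that the total HSIC index is conservative: it is positive for an inactive input that is dependent on the others. Some conservativeness is unavoidable. The law of $(X,Y)$ above is a weak limit of laws generated by the model $x_3/\sqrt3$ under smooth positive input densities. Any weakly continuous index of that law which satisfies such a bound must therefore be nonzero for some of these inactive inputs.

\subsection{A stochastic model}\label{sec:noise}

Let $X\in\{-1,1\}^2$ with $\bP(X=x)=(1+x_1x_2/2)/4$. Let $Y\in\{-1,1\}$ with $\bE[Y\mid X]=(2X_2-X_1)/3$. Then $\bE Y=0$, and $\bP_{X,Y}-\bP_X\otimes\bP_Y$ assigns the mass $x_2y/16$ to $(x,y)$. For $A=\{1\}$, the second bracket in \eqref{eq:D} assigns the same mass. Hence $\bT_{\{1\}}=0$, although the mean response depends on $X_1$. Determinism cannot be dropped from Section~\ref{sec:hsic}.

\subsection{Ten inputs, four of them fixed}

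Take $p=10$ and $b=6$ in the averaged case. Certifying an error $\eps$ for four inactive inputs requires of order $\eps^{-3}$ runs and $\eps^{-1/\rho}$ input draws, with $1/\rho$ as follows.
\begin{center}
\begin{tabular}{lcccc}
\toprule
H\"older exponent $\alpha$ & $[5/8,1]$ & $1/2$ & $1/10$ & $1/100$\\
\midrule
Minimizing $m$ & $0$ & $1$ & $2$ & $7$\\
$1/\rho$, to two decimals & $5.00$ & $5.33$ & $7.06$ & $8.78$\\
\bottomrule
\end{tabular}
\end{center}
For comparison, approximating a general Lipschitz model of ten inputs to the same accuracy requires of order $\eps^{-10}$ runs.

\section{Conclusions}

For deterministic Lipschitz models on a cube with output variance bounded below, a small total HSIC index bounds the averaged fixing error under every input law. This justifies the use proposed in \cite{LA}. With Gaussian kernels of fixed bandwidth, the bound is logarithmic and its order cannot be improved. When at least five inputs are retained, the certificate \eqref{eq:certificate} is valid under every input law and attains the optimal polynomial rate over H\"older densities that are bounded above and below.

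Section~\ref{sec:optimal} concerns a given sample. If new runs can be placed freely, the fixing error can be estimated directly from \eqref{eq:delta}. The constants in Theorem~\ref{thm:upper} grow rapidly with $p$ and have not been optimized, and the certificate is tuned to $\alpha$ and $K$. We have not treated adaptation to these parameters, data-driven bandwidths, smoother models, or $b<5$.

\end{document}
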